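# On the Approximate Minima of the Semantic Loss under the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurosymbolic systems often train conditionally independent predictions to satisfy a logical constraint. Van Krieken et al. (2024) showed that the exact minima of the resulting loss form a cubical set generated by the prime implicants of the constraint. Models with sigmoid outputs only reach approximate minima, so we extend this characterisation to positive loss. Suppose the constraint is a conjunction of clauses with at most $k$ literals each. We prove that every stationary point violates it with probability either zero or at least $2^{1-k}$. Below this threshold, every sublevel set of the loss deformation retracts onto the cubical set. The threshold does not depend on the number of variables or clauses, and it is optimal for every $k\ge2$. We also prove that the lowest possible barrier between disconnected minima has order exactly $k^{-1/2}$.

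## 1 Introduction

In probabilistic neurosymbolic learning, a neural network predicts a distribution over symbols and is penalised when this distribution violates a constraint (Xu et al., 2018; Manhaeve et al., 2018). The symbols are usually taken to be independent given the input. Van Krieken et al. (2024) determined what this assumption does to the minima of the loss: each minimum fixes enough symbols to force the constraint, and the set of minima can have many components and holes.

Their theorem describes the points of zero loss. However, a sigmoid never outputs exactly 0 or 1, and training stops at a positive loss. The next example shows what this leaves open.

**Example 1.1.** A perception model reads the signals at a junction, where exactly one of two roads has right of way. If it predicts probabilities $\mu_1$ and $\mu_2$, it breaks this rule with probability $\mu_1\mu_2+(1-\mu_1)(1-\mu_2)$. There are two minima, separated by a saddle point of height $1/2$. Now consider a whole city, with thousands of interlocking rules that each mention two signals. Can the saddle points sink towards zero? If so, a small tolerance could merge the components and fill the holes of the set of minima.

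We prove that this cannot happen. In the example, no saddle point lies below $1/2$, however large the city is. For clauses of $k$ literals the exact threshold is $2^{1-k}$, and below it the approximate minima have the homotopy type of the exact minima. Connected components stay separate up to a violation probability of order $k^{-1/2}$. Our main tool is an entropy inequality for independent distributions conditioned on an event.

## 2 Background and Notation

**The semantic loss.** A *world* is a vector $w\in\{0,1\}^n$, and a *constraint* is a satisfiable Boolean function $\varphi$ of worlds. Worlds that satisfy $\varphi$ are *possible*, and $A$ denotes the set of impossible worlds. We fix the input of the network. Its output $\mu\in[0,1]^n$ defines

$$p_\mu(w)=\prod_{i=1}^n\mu_i^{w_i}(1-\mu_i)^{1-w_i}.$$

The *violation probability* is the multilinear polynomial $V(\mu)=p_\mu(A)$, and the *semantic loss* is $\mathcal L=-\ln(1-V)$. The sublevel sets of the loss are the sets of *approximate minima*

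$$M_\varepsilon=\{\mu\in[0,1]^n:V(\mu)\le\varepsilon\}.$$

**Width.** A constraint has *width at most $k$* if it is a conjunction of clauses with at most $k$ literals each. Every constraint has width at most $n$. Conjoining constraints of width at most $k$ preserves this bound.

**Exact minima.** The *deterministic assignment* of $\mu$ sets $w_i=\mu_i$ whenever $\mu_i\in\{0,1\}$. An *implicant* is a partial assignment all of whose completions are possible. It is *prime* if it is minimal with this property. Fixing the assigned coordinates gives a face of $[0,1]^n$, and the cubical set $C_\varphi$ is the union of the faces given by the prime implicants.

Van Krieken et al. (2024, Theorems 4.3 and 4.10) proved that $V(\mu)=0$ exactly when the deterministic assignment of $\mu$ is an implicant, and hence that

$$M_0=C_\varphi.\tag{1}$$

## 3 The independence assumption at positive loss

We ask two questions. Can optimisation come to rest at a small loss without committing to an implicant? And how much tolerance is needed before the set of minima changes shape?

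### 3.1 Optimisation cannot stall at a small positive loss

**Theorem 3.1 (Implicants determine stationary points, informal).** *For a constraint of width $k$, the only stationary points with violation probability below $2^{1-k}$ are those that deterministically assign an implicant.*

The bias towards determinism therefore acts throughout an explicit region. Once the prediction enters this region, gradient flow drives it towards $C_\varphi$.

### 3.2 Approximate minima keep their holes and components

**Theorem 3.2 (Shape, informal).** *Below violation probability $2^{1-k}$, the approximate minima can be continuously shrunk onto $C_\varphi$. At $2^{1-k}$ this can fail.*

**Theorem 3.3 (Connectedness, informal).** *Moving between two components of $C_\varphi$ requires a violation probability of order at least $k^{-1/2}$. For some constraints this order suffices.*

## 4 Characterising approximate minima of the semantic loss

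Section 4.1 treats stationary points, Section 4.2 extends (1) to approximate minima, and Section 4.3 treats connectedness. Longer arguments are sketched here and proved in Appendices A and B. Throughout, $\varphi$ has width at most $k$, where $k\ge1$.

### 4.1 When is an independent distribution stationary?

**Definition 4.1 (Stationary points).** A parameter $\mu$ is *stationary* if $\partial_iV(\mu)=0$ for every $i$ with $0<\mu_i<1$.

This includes the critical points of $V$ on every face of the cube.

**Theorem 4.2 (Implicants determine stationary points).** *If $\mu$ is stationary, then $V(\mu)=0$ or $V(\mu)\ge2^{1-k}$. Hence, when $V(\mu)<2^{1-k}$, the parameter $\mu$ is stationary if and only if its deterministic assignment is an implicant.*

*Proof sketch.* At a stationary point with $V>0$, conditioning on $A$ leaves every marginal unchanged. So $\log_2(1/V)$ equals the total correlation of the conditioned distribution. An impossible world has at most $k$ possible neighbours, and Han's inequality then bounds this total correlation by $k$ bits.

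The difficulty is to gain one more bit. For $k\ge6$, we reveal the variables in a greedy order and track how much of their variance is explained by the other variables. Removing $k$ units of explained variance saves at least one bit in Han's inequality. For $k\le5$, we combine this estimate with a direct argument about the clause most likely to be violated. ∎

**Corollary 4.3 (Gradient flow).** *Let $\mu_i=\operatorname{sigmoid}(\theta_i)$, and run gradient flow on $\mathcal L$ in $\theta$ from a point with $V<2^{1-k}$. Then the loss and the distance from $\mu$ to $C_\varphi$ both tend to zero.*

### 4.2 A representation of $M_\varepsilon$

A subset is a *strong deformation retract* of a space if the space can be continuously deformed, within itself, into the subset while every point of the subset stays fixed. Our main result reduces to (1) when $\varepsilon=0$.

**Theorem 4.4 (Representing the approximate minima).** *For every $0\le\varepsilon<2^{1-k}$, the cubical set $C_\varphi$ is a strong deformation retract of $M_\varepsilon$.*

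*Proof sketch.* By Theorem 4.2, a descent flow that preserves the faces of the cube moves $M_\varepsilon$ into an arbitrarily small neighbourhood of $C_\varphi$. A small enough neighbourhood can then be deformed into $C_\varphi$ without leaving $M_\varepsilon$. ∎

In particular, the homology computed from the prime implicants is the homology of all these sublevel sets. The range of $\varepsilon$ cannot be enlarged.

**Proposition 4.5 (The threshold is optimal).** *Let $n=k\ge2$ and*

$$\varphi=(w_1\vee\dots\vee w_k)\wedge(\neg w_1\vee\dots\vee\neg w_k).$$

*The centre of the cube is stationary, with $V=2^{1-k}$. The inclusion $C_\varphi\subseteq M_{2^{1-k}}$ is not injective on reduced homology in degree $k-2$.*

*Proof.* We have $V=\prod_i\mu_i+\prod_i(1-\mu_i)$, which gives the first claim.

The slice $Z=\{\mu\in[0,1]^k:\sum_i\mu_i=k/2\}$ is a convex body of dimension $k-1$. By the AM–GM inequality, $V\le2^{1-k}$ on $Z$, with equality only at the centre. Hence the sphere $\partial Z$ lies in $M_\eta$ for some $\eta<2^{1-k}$, and it bounds in $M_{2^{1-k}}$.

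On the diagonal $\mu_1=\dots=\mu_k$ we have $V\ge2^{1-k}$. Projection along the diagonal therefore maps $M_\eta$ into $\mathbb R^{k-1}\setminus\{0\}$. It maps $\partial Z$ homeomorphically onto the boundary of a convex body around $0$. So $\partial Z$ is nonzero in $\widetilde H_{k-2}(M_\eta)$. By Theorem 4.4, this class comes from a nonzero class of $C_\varphi$, which vanishes in $M_{2^{1-k}}$. ∎

### 4.3 Connectedness of $M_\varepsilon$

Proposition 4.5 fills a hole of dimension $k-2$. For large $k$, merging two components takes a much larger tolerance.

**Theorem 4.6 (Connectedness).**

1. *If $0\le\varepsilon<\sqrt{2k+1}-\sqrt{2k}$, then every connected component of $M_\varepsilon$ contains exactly one component of $C_\varphi$.*
2. *For every $k\ge2$, some constraint of width at most $k$ has two components of $C_\varphi$ joined by a path on which $V\le1/\sqrt{\pi\lfloor k/2\rfloor}$.*

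*Proof sketch.* A path between components passes through a distribution that gives equal mass to the worlds of one component and to all other possible worlds. The impossible worlds separate these two sets, and each has at most $k$ neighbours in them. An isoperimetric inequality forces such a separator to have mass of order at least $k^{-1/2}$. For the second part, we forbid the middle layer of a cube. ∎

The two bounds are asymptotic to $1/\sqrt{8k}$ and $\sqrt{2/(\pi k)}$.

## 5 Worked examples

**Pairwise rules.** In Example 1.1 we have $k=2$. For any satisfiable collection of rules, all sublevel sets with $\mathcal L<\ln2$ have the homotopy type of $C_\varphi$.

**A hole.** Van Krieken et al. (2024) exhibit a constraint on three variables whose minima form a circle. Its impossible worlds are $010$ and $101$, so it is the constraint of Proposition 4.5 with one variable negated. The hole survives for all $\varepsilon<1/4$ and is filled at $\varepsilon=1/4$.

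**Arbitrary shapes.** Schnider and Weber (2023) proved that every compact semi-algebraic set is homotopy equivalent to the cubical set of a formula of width at most three. By Theorem 4.4, the same formula realises that homotopy type at every tolerance $\varepsilon<1/4$.

## 6 Related work

The closest work is van Krieken et al. (2024), whose setting and cubical representation we use. Their representation and connectedness theorems concern $M_0$. Faronius and Zuidberg Dos Martires (2025) argue that the deterministic bias does not arise when training includes negative examples. Van Krieken et al. (2025) respond that independence still limits the uncertainty a model can express over reasoning shortcuts. Neither paper bounds stationary values or describes sublevel sets.

Solution spaces of formulas have been studied through their connectivity (Gopalan et al., 2009) and their homotopy type (Schnider and Weber, 2023). Kyrillidis et al. (2020) study multilinear objectives for satisfiability. They observe that every critical point of a nonconstant multilinear polynomial is a saddle. Theorem 4.2 determines how low such saddles can lie for $V$.

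For the uniform distribution, related bounds are known. Suppose every point of a nonempty set has at most $k$ neighbours outside it. Then the set has measure at least $2^{-k}$ (Simon, 1983). If it lies in no half-cube, its measure is at least $2^{1-k}-2^{-2k}$ (Ambainis and Vihrovs, 2015). The latter result nearly gives Theorem 4.2 at the centre of the cube. Controlling sublevel sets requires a bound at every $\mu$.

Our proofs borrow several ideas:

- Dual total correlation is due to Han (1978). Its nonnegativity underlies the entropy proof of edge isoperimetry (Boucheron et al., 2013), and that argument gives the weaker threshold $2^{-k}$ here.
- Conditioning on variables while tracking a variance is familiar from correlation rounding (Barak et al., 2011).
- The passage from stationary points to sublevel sets is standard in Morse theory (Milnor, 1963).
- Lemma B.1 is a known form of the inequality of Talagrand (1993), studied for biased measures by Bobkov and Götze (1999).

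To our knowledge, Proposition A.3 and the theorems of Section 4 are new.

## 7 Conclusion

The prime implicants of a constraint of width $k$ determine the stationary points and the homotopy type of the sublevel sets below violation probability $2^{1-k}$. This threshold is exact. They determine the connected components up to a violation probability of order $k^{-1/2}$.

Like (1), these results concern the predicted probabilities for one input. They do not describe the loss as a function of network weights shared across inputs. The best constant in Theorem 4.6 remains open, as do the thresholds for holes of intermediate dimension.

## A An entropy inequality for conditioned independent distributions

In this appendix worlds lie in $\{-1,1\}^n$, and entropies are in bits. Let $h(y)$ be the entropy of a $\pm1$ variable with mean $y$. We use the standard series

$$1-h(y)=\sum_{j\ge1}\gamma_jy^{2j},\qquad\gamma_j=\frac1{2j(2j-1)\ln2},\qquad\sum_{j\ge1}\gamma_j=1,\tag{2}$$

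where $0.721<\gamma_1<0.722$.

Let $p$ be an independent distribution with means $t_i\in(-1,1)$. Let $A$ be any nonempty set of worlds, and let $X\sim p(\cdot\mid A)$. Write $S$ for the random set of coordinates $i$ such that flipping $X_i$ leaves $A$, and $X_{-i}$ for all coordinates except the $i$th. Put

$$\sigma_i=\Pr(i\in S),\quad\delta_i=1-\sigma_i,\quad m_i=\mathbb EX_i,\quad b_i=m_i-t_i,$$
$$v_i=1-m_i^2,\qquad d_i=\delta_i(1-t_i^2).$$

The event $i\in S$ is determined by $X_{-i}$: it says that only one value of $X_i$ completes $X_{-i}$ to a point of $A$. Outside this event, $X_i$ has its law under $p$, conditionally on $X_{-i}$. Hence $Y_i=\mathbb E[X_i\mid X_{-i}]$ equals $X_i$ if $i\in S$, and $t_i$ otherwise. It follows that

$$R_i:=\operatorname{Var}Y_i=v_i-d_i,\qquad I_i:=I(X_i;X_{-i})=h(m_i)-\delta_ih(t_i).$$

We also have

$$|m_i-\delta_it_i|\le\sigma_i,\qquad\delta_ib_i^2\le\sigma_iR_i.\tag{3}$$

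The first bound holds because $m_i-\delta_it_i=\mathbb E[X_i1_{i\in S}]$. The second follows from $b_i=\mathbb E[(Y_i-t_i)1_{i\in S}]$, since Cauchy–Schwarz gives $b_i^2\le\sigma_i(R_i+b_i^2)$.

Finally, define

$$\alpha_i=\frac{2(R_i+\delta_ib_i^2)}{1+\sigma_i},\qquad\omega_i=\frac{\max(0,\,1-4.3t_i^2)}{1-t_i^2},$$

and the dual total correlation $D=H(X)-\sum_iH(X_i\mid X_{-i})$.

**Lemma A.1 (Covariance bound).** *If $|S|\le K$ always, then for all real $a_1,\dots,a_n$,*

$$\operatorname{Var}\Big(\sum_ia_iX_i\Big)\le\sum_ia_i^2(K\alpha_i+2d_i).$$

*Proof.* We have $\operatorname{Cov}(Y_i,X_j)=\operatorname{Cov}(X_i,X_j)$ for $j\ne i$, and $\operatorname{Cov}(Y_i,X_i)=v_i-d_i$. Expanding $\operatorname{Var}(a\cdot X-a\cdot Y)\ge0$ therefore gives

$$\operatorname{Var}(a\cdot X)\le\operatorname{Var}(a\cdot Y)+2\sum_ia_i^2d_i.$$

If $\sigma_i=0$, then $Y_i$ is constant, so we omit such indices when bounding $\operatorname{Var}(a\cdot Y)$. For the others, set

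$$u_i=\tfrac12(1_{i\in S}+\sigma_i),\qquad Z_i=Y_i-t_i-\sigma_ib_i.$$

Since $\sum_iu_i\le K$, Cauchy–Schwarz gives

$$\operatorname{Var}(a\cdot Y)\le\mathbb E(a\cdot Z)^2\le K\sum_ia_i^2\,\mathbb E[Z_i^2/u_i].$$

Splitting according to whether $i\in S$, and dropping the index,

$$\mathbb E[Z^2/u]=\frac{2(R+b^2-2\sigma b^2+\sigma^3b^2)}{1+\sigma}+2\delta\sigma b^2=\alpha.\qquad∎$$

**Lemma A.2 (One coordinate).** *For every $i$, we have $\omega_iR_i(\alpha_i+d_i/2)\le v_iI_i$.*

*Proof.* Drop the index. Since $I\ge0$, we may assume $\omega>0$ and $R>0$. Then $\sigma,v>0$ and $4.3t^2<1$. By symmetry, assume $t\ge0$. Put

$$\rho=\frac Rv,\qquad a=\frac{1-\rho}{1+\sigma}=\frac d{(1+\sigma)v},\qquad\Delta=b^2-2tb-\frac d2.$$

Substituting $v=1-t^2-2tb-b^2$ and $R=\sigma(1-t^2)-2tb-b^2$ gives

$$\alpha+\frac d2=v+\frac{\delta\Delta}{1+\sigma}=v\Big(1+\frac{a\Delta}{1-t^2}\Big).$$

As $(1-t^2)(1-\omega)=3.3t^2$, the claim is equivalent to

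$$F:=\omega a\Delta-(1-t^2)\frac{I-R}{R}\le3.3t^2.\tag{4}$$

Let $c=1-\gamma_1\in(0.278,0.279)$, and let

$$g(y)=h(y)-(1-y^2)=\sum_{j\ge2}\gamma_j(y^2-y^{2j})\ge0.$$

Then $I-R=g(m)-\delta g(t)$.

**Case 1: $|m|\ge t$.** Write $g(y)=(1-y^2)G(y^2)$, where $G(z)=\sum_{j\ge2}\gamma_j(z+\dots+z^{j-1})$. The function $G$ is nonnegative, and $G(z)-cz$ is nondecreasing. Since $d\le v$,

$$I-R=vG(m^2)-dG(t^2)\ge cv(m^2-t^2).$$

In this case $v\le1-t^2$, so $d\ge\delta v$ and $\rho\le\sigma$. Hence

$$a\rho\le\frac{\rho(1-\rho)}{1+\rho}\le3-2\sqrt2<\frac c{1.6}.$$

It follows that $(I-R)/R\ge1.6a(m^2-t^2)\ge0$. This proves (4) if $a\Delta\le0$.

Assume $a\Delta>0$, so that in particular $\sigma<1$. As $\omega\le1-t^2\le1$, it suffices to show that

$$a\big[\Delta-1.6(m^2-t^2)\big]=a\big[-5.2tb-0.6b^2-d/2\big]\le3.3t^2.\tag{5}$$

This is clear for $b\ge0$. If $b<0$, then $m\le-t\le0$, and (3) gives $|m|\le\sigma$. Thus $v\ge1-\sigma^2$ and $a\le(1+\sigma)^{-2}$. Also $\delta b^2\le\sigma R\le\sigma^2v$, so

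$$ab^2\,\frac{1-\sigma^2}{\sigma^2}=d\,\frac{\delta b^2}{\sigma^2v}\le d.$$

Using these two bounds, then $(1+\sigma)^2\ge4\sigma$, and then AM–GM,

$$
\begin{aligned}
0.6b^2+\frac d2&\ge ab^2\Big[0.6(1+\sigma)^2+\frac{1-\sigma^2}{2\sigma^2}\Big]\\
&\ge ab^2\Big[1.2\sigma+1.2\sigma+\frac1{2\sigma^2}-\frac12\Big]\\
&\ge ab^2\Big[3\sqrt[3]{0.72}-\frac12\Big]\ge2.1ab^2.
\end{aligned}
$$

With $y=a|b|$, the left side of (5) is at most $5.2ty-2.1y^2\le5.2^2t^2/8.4\le3.3t^2$.

**Case 2: $|m|<t$.** Put $\beta=-b$ and $z=t^2-m^2=2t\beta-\beta^2>0$. We have $0<\beta<2t$, and (3) gives $\beta\le\sigma(1+t)$.

The series for $g$ gives $g(t)-g(m)\le cz$. Therefore

$$I-R\ge\delta\big(g(m)-g(t)\big)\ge-0.3\delta z.$$

Moreover, $R=\sigma(1-t^2)+z\ge\sigma(1-t^2)$. We can write $\omega a=\lambda\delta/(1+\sigma)$ with $\lambda=(1-4.3t^2)/v$. Since $1-t^2\le v\le1$, we have $1-4.3t^2\le\lambda\le1$. Altogether,

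$$F\le\frac{\lambda\delta}{1+\sigma}\Big(\beta^2+2t\beta-\frac d2\Big)+\frac{0.3\delta}{\sigma}(2t\beta-\beta^2).\tag{6}$$

If $\sigma\ge3/7$, both coefficients in front of the parentheses are at most $0.4$. So $F\le1.6t\beta\le3.2t^2$.

If $\sigma<3/7$, then $1/(1+\sigma)\le0.3/\sigma$, so the total coefficient of $\beta^2$ in (6) is nonpositive. The terms linear in $\beta$ sum to at most

$$2t\beta\delta\Big(1+\frac{0.3}\sigma\Big)\le2t(1+t)(1-\sigma)(\sigma+0.3)\le0.845\,t(1+t).$$

Since $\delta^2/(2(1+\sigma))\ge4/35>1/9$, the remaining term satisfies

$$-\frac{\lambda\delta^2(1-t^2)}{2(1+\sigma)}\le-\frac{(1-4.3t^2)(1-t^2)}9\le-\frac{1-5.3t^2}9.$$

Hence $3.3t^2-F\ge1.85t^2-0.845t+1/9$. This quadratic has negative discriminant, so it is positive. ∎

**Proposition A.3 (Explained variance and dual total correlation).** *If $K\ge6$ and $|S|\le K$ always, then*

$$\Psi:=\sum_i\omega_iR_i\le KD.$$

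*Proof.* We use induction on $n$. Both sides vanish for $n=0$.

Given a value of $X_j$, the vector $X_{-j}$ is again an independent distribution conditioned on a nonempty set. The quantities $t_i$, $\omega_i$ and $Y_i$ are unchanged for $i\ne j$, and $S$ becomes $S\setminus\{j\}$. Let $\Psi'$ and $D'$ be the resulting values of $\Psi$ and $D$, averaged over $X_j$. By induction, $\Psi'\le KD'$. The chain rule gives $D-D'=I_j$. So it suffices to find one $j$ with $\Psi-\Psi'\le KI_j$.

If some $v_j=0$, then $X_j$ is constant and $\Psi=\Psi'$ for this $j$. Otherwise choose $j$ to maximise

$$L_j=\omega_j(K\alpha_j+2d_j).$$

Put $N_i=\operatorname{Cov}(X_i,Y_j)$ and $Q=\sum_i\omega_iN_i^2$. Cauchy–Schwarz and Lemma A.1 give

$$Q^2=\operatorname{Cov}\Big(\sum_i\omega_iN_iX_i,\;Y_j\Big)^2\le R_j\sum_i\omega_iN_i^2L_i\le R_jL_jQ.$$

Thus $Q\le R_jL_j$.

We have $N_j=R_j$, and $N_i=\operatorname{Cov}(X_i,X_j)$ for $i\ne j$. For $i\ne j$ we also have $\mathbb E[Y_i\mid X_j]=\mathbb E[X_i\mid X_j]$. This conditional expectation has variance $N_i^2/v_j$, because $X_j$ takes two values. The law of total variance now gives

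$$\Psi-\Psi'=\omega_jR_j+\frac{Q-\omega_jR_j^2}{v_j}\le\frac{\omega_jR_j(K\alpha_j+3d_j)}{v_j}\le KI_j.$$

The middle step uses $v_j-R_j=d_j$. The last uses $3\le K/2$ and Lemma A.2. ∎

## B Proofs of the main theorems

### B.1 Proof of Theorem 4.2

A point with $V=0$ is a global minimum, so it is stationary. By (1), it remains to prove that a stationary point with $0<V<1$ has $V\ge2^{1-k}$.

Substituting the deterministic variables into $\varphi$ does not increase its width. We may therefore assume $\mu\in(0,1)^n$. We use the notation of Appendix A, with $p=p_\mu$, $t_i=2\mu_i-1$ and $A$ the set of impossible worlds.

Since $\partial_iV=p(A\mid w_i=1)-p(A\mid w_i=0)$, stationarity says that

$$p(A\mid\ell)=V\quad\text{for every literal }\ell.\tag{7}$$

By Bayes' rule, $m_i=t_i$. Hence $R_i=\sigma_i(1-t_i^2)$ and $I_i=\sigma_ih(t_i)$.

The set $A$ is a union of *terms*, namely the conjunctions of literals obtained by negating the clauses. We may add unused variables with $t_i=0$ and split short terms on further variables. So we may assume that every term has exactly $k$ literals, on distinct variables. If $X$ satisfies a term, then $S$ is contained in the variables of that term. In particular, $|S|\le k$.

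**Step 1: an entropy bound.** Let $K=\max(k,6)$. Since $X$ has the same marginals as $p$,

$$\log_2\frac1V=\mathrm{KL}\big(p(\cdot\mid A)\,\|\,p\big)=\sum_ih(t_i)-H(X)=\sum_i\sigma_ih(t_i)-D.\tag{8}$$

Proposition A.3 gives $KD\ge\sum_i\sigma_i(1-4.3t_i^2)$. By (2), $h(t_i)\le1-\gamma_1t_i^2$, and $\gamma_1>4.3/6\ge4.3/K$. Therefore

$$\log_2\frac1V\le\Big(1-\frac1K\Big)\mathbb E|S|.\tag{9}$$

This proves the theorem for $k\ge6$. For $k=1$, a term is a single literal, and (7) gives $V=1$.

Now let $2\le k\le5$, and suppose for a contradiction that $V<2^{1-k}$. Put $\nu=k-\mathbb E|S|$. By (9), $k-1<\frac56(k-\nu)$, so

$$0\le\nu<\nu_k:=\frac{6-k}5<1.$$

**Step 2: some term has large probability.** For a conjunction $U$ of literals, let $\pi(U)=\prod_{\ell\in U}2p(\ell)$. For every term $T$ and every $\ell\in T$, equation (7) gives

$$\pi(T\setminus\{\ell\})\le2^{k-1}p(A\mid\ell)<1.\tag{10}$$

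So $T$ has a literal of probability below $1/2$. Removing that literal in (10) shows that $T$ has a second such literal, and that $\pi(T)<1$. Let $\Omega=\max_T\pi(T)<1$.

For $0<y<1$, define $r(y)=(1-y)\ln\frac y{1-y}$. It has three properties:

- $yr(y)+(1-y)r(1-y)=0$.
- $r(y)\le\ln(2y)$, because $r(y)-\ln y$ is the binary entropy in nats.
- $r(y)\le0.28$. Indeed, with $x=y/(1-y)$ we have $r(y)=\ln x/(1+x)$, and $\ln x\le0.28x-1-\ln0.28\le0.28(1+x)$.

Let $\ell_i(X)$ be the literal on variable $i$ that $X$ satisfies. For either literal $\ell$ on this variable,

$$\Pr(i\in S,\ \ell_i(X)=\ell)=p(\ell)-\delta_ip(\ell)=\sigma_ip(\ell).\tag{11}$$

By the first property of $r$, the sum $\sum_{i\in S}r(p(\ell_i(X)))$ has mean zero. By the other two properties and (10), this sum is at most

- $\ln\Omega$, when $|S|=k$;
- $0$, when $|S|=k-1$;
- $0.28(k-2)$, when $|S|\le k-2$.

Writing $P_0=\Pr(|S|=k)$ and $P_2=\Pr(|S|\le k-2)$, we obtain

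$$0\le P_0\ln\Omega+0.28(k-2)P_2.\tag{12}$$

Since $\nu=\mathbb E(k-|S|)$, we have $P_2\le\nu/2$ and $P_0\ge1-\nu+P_2>0$. For $k=2$, inequality (12) already contradicts $\Omega<1$. For $k=3,4,5$,

$$\frac{P_2}{P_0}\le\frac\nu{2-\nu}\le\frac{5\nu}{k+4}.$$

Using $\Omega\ge1+\ln\Omega$, we conclude that

$$\Omega-\nu\ge1-\Big(1+\frac{1.4(k-2)}{k+4}\Big)\nu\ge1-\kappa_k\nu,\tag{13}$$

where $\kappa_3=1.2$, $\kappa_4=1.35$ and $\kappa_5=1.5$.

**Step 3: two variables often belong to $S$.** Take a term $T$ with $\pi(T)=\Omega$. Then $\Pr(X\text{ satisfies }T)=2^{-k}\Omega/V>\Omega/2$. Relabel the variables so that the literals of $T$ on variables 1 and 2 have probability below $1/2$.

When $X$ satisfies $T$, at least $2-(k-|S|)$ of these two variables belong to $S$. Taking expectations on this event, and using (11) and (13), gives

$$\bar\sigma:=\frac{\sigma_1+\sigma_2}2\ge2\Pr(X\text{ satisfies }T)-\nu\ge1-\kappa_k\nu.\tag{14}$$

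**Step 4: these two variables give the missing bit.** By (11),

$$|\operatorname{Cov}(X_1,X_2)|=|\mathbb E[(Y_1-t_1)X_2]|\le\mathbb E|Y_1-t_1|=\sigma_1v_1.$$

Likewise, this covariance is at most $\sigma_2v_2$ in absolute value. So the squared correlation of $X_1$ and $X_2$ is at most $\sigma_1\sigma_2\le\bar\sigma^2$.

For two binary variables, the squared correlation equals the $\chi^2$-divergence of the joint law from the product of its marginals. Jensen's inequality therefore gives $I(X_1;X_2)\le\log_2(1+\bar\sigma^2)$. For $i\ge3$, we have $I(X_i;X_1,\dots,X_{i-1})\le I_i\le\sigma_i$. By (8) and the chain rule,

$$k-1<\log_2\frac1V=\sum_{i\ge2}I(X_i;X_1,\dots,X_{i-1})\le\log_2(1+\bar\sigma^2)+k-\nu-2\bar\sigma.$$

Define $f(x)=2x-1+\log_2(1+(1-x)^2)$. This function is increasing and convex on $[0,1]$, with $f(0)=0$. The last display and (14) give

$$\nu<f(1-\bar\sigma)\le f(\kappa_k\nu).\tag{15}$$

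At the endpoint $\nu_k$ we have the following values.

| $k$ | $\nu_k$ | $\kappa_k\nu_k$ | $f(\kappa_k\nu_k)$ |
|---|---|---|---|
| 3 | 0.6 | 0.72 | $0.44+\log_21.0784<0.56$ |
| 4 | 0.4 | 0.54 | $0.08+\log_21.2116<0.37$ |
| 5 | 0.2 | 0.30 | $-0.4+\log_21.49<0.18$ |

In each case $f(\kappa_k\nu_k)<\nu_k$. By convexity, $f(\kappa_k\nu)\le\nu$ throughout $[0,\nu_k]$. This contradicts (15). ∎

### B.2 Proofs of Corollary 4.3 and Theorem 4.4

*Proof of Corollary 4.3.* Along the flow, $V$ is nonincreasing and the gradient in $\theta$ is bounded. So the flow exists for all times $\tau\ge0$, and

$$\frac{dV}{d\tau}=-\frac1{1-V}\sum_i\big(\mu_i(1-\mu_i)\partial_iV\big)^2.$$

Let $\varepsilon<2^{1-k}$ be the initial value of $V$, and let $\eta>0$. By Theorem 4.2, the right side is bounded above by a negative constant on the compact set $\{\mu\in[0,1]^n:\eta\le V\le\varepsilon\}$. Hence $V$ eventually falls below $\eta$. So $V\to0$, and every limit point of $\mu$ lies in $M_0=C_\varphi$. ∎

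*Proof of Theorem 4.4.* By (1), we may assume $\varepsilon>0$.

The set $C_\varphi$ is a subcomplex of the cube. A subcomplex of a CW complex is a strong deformation retract of some open neighbourhood $U$ (Hatcher, 2002, Proposition A.5). Let $\Gamma:U\times[0,1]\to U$ be such a deformation. The set

$$U'=\{\mu\in U:V(\Gamma(\mu,s))<\varepsilon\text{ for all }s\in[0,1]\}$$

contains $C_\varphi$, and it is open because $[0,1]$ is compact. The function $V$ is positive on the compact complement of $U'$. Hence $M_\eta\subseteq U'$ for some $0<\eta<\varepsilon$.

Consider the flow $\dot\mu_i=-\mu_i(1-\mu_i)\partial_iV$. Its vector field is polynomial and tangent to every face, so it defines a continuous flow on the cube. It fixes all stationary points, and in particular all points of $C_\varphi$. Moreover,

$$\dot V=-\sum_i\mu_i(1-\mu_i)(\partial_iV)^2\le0,$$

so it maps $M_\varepsilon$ into itself.

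By Theorem 4.2 and compactness, there is a $\xi>0$ with $\dot V\le-\xi$ on $\{\eta\le V\le\varepsilon\}$. After time $\varepsilon/\xi$, the flow has moved all of $M_\varepsilon$ into $M_\eta$. Following it by $\Gamma$ gives a deformation that stays in $M_\varepsilon$, fixes $C_\varphi$ and ends in $C_\varphi$. ∎

### B.3 Proof of Theorem 4.6

Two worlds are *neighbours* if they differ in one coordinate. For a set $B$ of worlds, let $s_B(w)$ be the number of neighbours of $w$ outside $B$ if $w\in B$, and zero otherwise. We include a proof of the following known inequality in the form we need (Talagrand, 1993; Bobkov and Götze, 1999).

**Lemma B.1.** *For every independent distribution $p$, we have $\mathbb E_p\sqrt{s_B}\ge p(B)(1-p(B))$.*

*Proof.* Let $J(y)=y(1-y)$. We use induction on $n$, the case $n=0$ being trivial. Split $B$ along the last coordinate into sections $B'$ and $B''$ of measures $a\ge b$. Let $\lambda$ be the probability of the value that selects $B'$.

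On that half of the cube, $s_B=s_{B'}+1_{B'\setminus B''}$. By convexity of the Euclidean norm and induction, the conditional mean of $\sqrt{s_B}$ there is at least

$$\sqrt{J(a)^2+(a-b)^2}\ge J(a)+(a-b)^2.$$

This inequality follows by squaring, since $2J(a)+(a-b)^2\le2a-a^2\le1$. On the other half, the conditional mean is at least $J(b)$. The claim now follows from the identity

$$J(\lambda a+(1-\lambda)b)=\lambda J(a)+(1-\lambda)J(b)+\lambda(1-\lambda)(a-b)^2.\qquad∎$$

*Proof of Theorem 4.6, part 1.* The function $V$ is affine in each coordinate. Starting from any point of $M_\varepsilon$, we can therefore move the coordinates to 0 or 1, one at a time, without increasing $V$. The final vertex has $V\le\varepsilon<1$, so it has $V=0$. Thus every component of $M_\varepsilon$ contains a component of $C_\varphi$.

Suppose some component of $M_\varepsilon$ contains two components of $C_\varphi$. Let $B_0$ be the set of worlds in one of them, and let $B_1$ be the set of all other possible worlds. No world of $B_0$ has a neighbour in $B_1$, since $V$ vanishes on the edge between two neighbouring possible worlds.

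Every component of $C_\varphi$ contains a vertex. So the continuous function $p_\mu(B_0)-p_\mu(B_1)$ takes both values $1$ and $-1$ on our component of $M_\varepsilon$. Hence some $\mu\in M_\varepsilon$ has

$$p_\mu(B_0)=p_\mu(B_1)=\frac{1-V}2,\qquad V=V(\mu).$$

For $j=0,1$, let $s_j=s_B$ with $B$ the complement of $B_j$. Both functions vanish on possible worlds. An impossible world violates some clause, so it has at most $k$ possible neighbours. Thus $s_0+s_1\le k$, and $\sqrt{s_0}+\sqrt{s_1}\le\sqrt{2k}\,1_A$. Lemma B.1 gives

$$\sqrt{2k}\,V\ge\mathbb E\sqrt{s_0}+\mathbb E\sqrt{s_1}\ge\frac{1-V^2}2.$$

Solving for $V$ yields $V\ge\sqrt{2k+1}-\sqrt{2k}>\varepsilon$, a contradiction.

*Part 2.* Let $j=\lfloor k/2\rfloor$ and $n=2j$. Let $\varphi$ state that the number of true variables is not $j$. Its width is at most $n\le k$.

Two vertices in the same component of $C_\varphi$ are joined by edges of $C_\varphi$. Every edge path from the all-zero world to the all-one world passes through a world with exactly $j$ true variables. So these two worlds lie in different components. On the diagonal between them,

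$$V(y,\dots,y)=\binom{2j}jy^j(1-y)^j\le\binom{2j}j4^{-j}\le\frac1{\sqrt{\pi j}}.\qquad∎$$
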